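# Globally minimizing the Gaussian smoothing of an $L$-smooth function on a ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the cost of globally minimizing the Gaussian smoothing $f_\sigma$ of a non-convex function $f:\mathbb R^d\to\mathbb R$ that is available only through evaluations. We assume only that $\nabla f$ is $L$-Lipschitz. We show that a randomized algorithm minimizes $f_\sigma$ over a Euclidean ball of radius $R\ge\sigma$, to accuracy $\eta LR^2$, in time $C(R/\sigma,\eta)\,d^{c}$ with an absolute exponent $c$. Without smoothing, this task requires exponentially many evaluations for small fixed $\eta$. The factor $C$ comes from a compactness argument and is not explicit. A second algorithm has the explicit running time $\exp(\mathrm{poly}(1/\eta)(R/\sigma)^2\log d)$. For small fixed $\eta$ and $10\le R/\sigma\le\sqrt d$, this exponent is optimal up to a factor $O(\log d)$. As a consequence, Gaussian homotopy can be made to approach the global minimum of $f$ itself in polynomial time, provided that it starts at a near-minimizer of the first smoothed function and that, at every radius, near-minimizers lie within $O(\sigma)$ of a minimizer.

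## 1 Introduction

The problem behind this work is the global minimization of a non-convex function $f:\mathbb R^d\to\mathbb R$ in high dimension, using only its values. Smoothing methods replace $f$ by
$$f_\sigma(x)=\mathbb E\,f(x+\sigma z),\qquad z\sim\mathcal N(0,I_d).$$
They rest on the expectation that $f_\sigma$ is easier to minimize globally than $f$.

Starnes, Dereventsov and Webster [1] analyze Gaussian smoothing gradient descent (GSmoothGD), $x_{k+1}=x_k-t\nabla f_{\sigma_{k+1}}(x_k)$, for general $L$-smooth $f$. In the non-convex case they obtain approximate stationarity. They also show that smoothing never makes a bounded non-convex function convex, and they observe that a path of smoothed minimizers can end in a poor local minimum. Changing the radii does not always help: if $f$ is even, the origin is a fixed point for every schedule. So it remains to ask whether smoothing makes *global* minimization easier for every $L$-smooth function, when any algorithm is allowed.

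We answer this question for the following problem. Given $x_0$, $R=r\sigma$ with $r\ge1$, and $\eta\in(0,1)$, find $x$ with
$$|x-x_0|\le R,\qquad f_\sigma(x)\le\min_{|y-x_0|\le R}f_\sigma(y)+\eta LR^2. \tag{1}$$
With $f$ in place of $f_\sigma$ and a small constant $\eta$, this takes $e^{\Omega(d)}$ evaluations [2]. For $f_\sigma$ we prove the following.

- Problem (1) is solvable in time $C(r,\eta)\,d^c$ with an absolute constant $c$ (Theorem 3.1).
- It is also solvable in time $d^{O(r^2\eta^{-14})}$ (Theorem 3.2). For small $\eta$ and $10\le r\le\sqrt d$, every algorithm needs about $e^{r^2/128}$ evaluations or more (Proposition 3.3).

The reason is a structural effect of smoothing. The Hessian of $f_\sigma$ is Lipschitz in the *Frobenius* norm, with a constant independent of $d$. In the limit $d\to\infty$, this forces $f_\sigma$ to split into a quadratic and a sum of non-interacting blocks. There may be order $d$ blocks, lying in unknown directions. The main algorithmic step, Theorem 4.1, locates all of them in fixed polynomial time.

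These are complexity results, and the algorithms are not meant to be practical. They concern $f_\sigma$, which can differ from $f$ by far more than $\eta LR^2$. Passing to $f$ itself requires the additional hypothesis of Corollary 3.6.

### 1.1 Paper organization

Section 2 fixes notation and collects background lemmas. Section 3 states the main results and applies them to homotopy continuation. Section 4 describes the algorithm behind Theorem 3.1, and Section 5 concludes. The background results are proved in Appendix A and the main results in Appendix B.

### 1.2 Related works

**Connections to smoothing and homotopy methods.** For general objectives, the known guarantees give first-order [1, 3, 4] or second-order [5, 6] stationarity. Without smoothing, finding a fourth-order local minimum is already NP-hard [7]. Global guarantees have relied on further structure. Hazan, Levy and Shalev-Shwartz [8] assume local strong convexity at every radius. Yi, Pan, Shi and Qu [9] smooth the Gibbs density and assume local strong convexity and a tail bound. Ozgul et al. [10] treat block-separable functions. In the present work, block structure is a conclusion.

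**Connections to dimension reduction and tensors.** De, Mossel and Neeman [11] and Diakonikolas et al. [12] reduce the dimension of a smoothed *bounded* function by means of its gradients. Lemma 4.3 applies their device to directional derivatives of $f$. Reweighting Gaussian samples to move their center is used in [13].

Random contractions of tensors, combined with matrix concentration, are used in [14]. Sampled nets appear in [15], and the idea of covering a set of gradients in [16]. Theorem 3.2 builds on these ideas. Under the exponential time hypothesis, the norm of a general trilinear form of norm at most one cannot be approximated to a small constant error in polynomial time [17].

Our pruning step borrows three tools from quantum information: the pretty good measurement [18], the weighted Cauchy–Schwarz inequality behind collision entropy [19], and the reduction criterion [20]. The limiting argument follows Lions' concentration–compactness principle [21] and the decomposition of algebras of compact operators [22].

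The closest algorithmic works are [11, 12], and their reduction does not cover $L$-smooth functions. For example, $\sum_i\cos x_i$ is $1$-smooth and has Lipschitz constant $\sqrt d$. Its smoothing is equally non-quadratic in all $d$ coordinate directions, so it is not close to a quadratic plus a function of a few variables. We know of no earlier subexponential-time algorithm for (1).

## 2 Background and preliminaries

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The closed unit ball is $B$, and $P_E$ is the orthogonal projection onto $E$. For a symmetric trilinear form $T$, we write $T(u)$ for the matrix $T(u,\cdot,\cdot)$ and $T(u,v)$ for the vector $T(u,v,\cdot)$. We call $T$ *normalized* if $\|T(u)\|_F\le|u|$ for all $u$.

Real arithmetic operations, Gaussian samples and exact evaluations of $f$ have unit cost. Symmetric eigendecompositions have polynomial cost. The symbol $\mathrm{poly}$ always denotes a polynomial of absolute degree, and $d\ge2$.

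Replacing $f$ by $f(x_0+Rx)/(LR^2)$ reduces (1) to $x_0=0$, $L=R=1$ and $\sigma=1/r$. We use this normalization except in Section 3 and the proof of Proposition 3.3. Set
$$g=f_\sigma,\qquad \tau=\sigma/\sqrt2,\qquad D(x)=\nabla^2g(x)-\nabla^2g(0).$$
Then $g(x)=\mathbb E f_\tau(x+\xi)$ for $\xi\sim\mathcal N(0,\tau^2I)$, and the same holds for derivatives.

**Lemma 2.1.** Let $\rho>0$ and $\rho'\ge0$.

(a) $\|\nabla^2f_\rho\|\le1$ and $|f_\rho-f_{\rho'}|\le\frac d2|\rho^2-\rho'^2|$.

(b) The form $\rho\nabla^3f_\rho(x)$ is normalized for every $x$. In particular, $\|D(x)-D(y)\|_F\le r|x-y|$.

All the derivatives that we need can be computed from values of $f$.

**Lemma 2.2.** Let $0\le j\le3$, $0<\rho\le1$ and $x\in\mathbb R^d$. In time $\mathrm{poly}(d,1/\rho,1/\delta)\log(2/p)$, one can compute a symmetric tensor that is within Frobenius distance $\delta$ of $\nabla^jf_\rho(x)$ with probability at least $1-p$.

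The next lemma lets us sample near an unknown point, at a price independent of $d$.

**Lemma 2.3.** Let $\mathbb P$ be the law of $m$ independent $\mathcal N(0,\rho^2I)$ vectors. Let $\mathbb Q$ be the law of $m$ independent vectors, each drawn from a mixture of laws $\mathcal N(y,\rho^2I)$ with $|y|\le a$. Then $\mathbb P(A)\ge\mathbb Q(A)^2e^{-ma^2/\rho^2}$ for every event $A$.

A large gradient makes the problem easy.

**Lemma 2.4.** If $\hat b\ne0$ and $|\hat b-\nabla g(0)|\le1$, then $g(-\hat b/|\hat b|)\le\min_Bg+2/|\hat b|$.

The last lemma describes the functions that arise from $g$ as $d\to\infty$.

**Lemma 2.5.** Let $g$ be a $C^2$ function on a real Hilbert space $\mathcal H$ with $g(0)=0$. Suppose that $D(x)=\nabla^2g(x)-\nabla^2g(0)$ is compact for every $x$. Call a closed subspace *reducing* if it is invariant under every $\nabla^2g(x)$.

(a) If $P$ projects onto a reducing subspace, then $g(x)=g(Px)+g(x-Px)$ and $D(x)P=D(Px)$.

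(b) There is a family of mutually orthogonal reducing subspaces, called *blocks*, such that:

- every $D(x)$ vanishes on the orthogonal complement of their sum;
- on each block, some $D(x)$ is nonzero;
- each block is either contained in or orthogonal to any given reducing subspace.

## 3 Global minimization of the smoothed function

### 3.1 Complexity for high-dimensional non-convex functions

The following is our main result.

**Theorem 3.1 (Fixed polynomial time).** There is an absolute constant $c$ with the following property. For every $r\ge1$ and $\eta\in(0,1)$, there are a constant $C(r,\eta)$ and a randomized algorithm that solves (1) in time $C(r,\eta)\,d^c$, with probability at least $2/3$, for every $d$ and every $L$-smooth $f:\mathbb R^d\to\mathbb R$.

The proof gives no bound on $C(r,\eta)$. The failure probability can be lowered to $p$ at a cost polylogarithmic in $1/p$. To do so, repeat the algorithm with accuracy $\eta/2$ and compare the outputs using Lemma 2.2.

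### 3.2 Dependence on the smoothing radius

A different algorithm gives an explicit bound, which also applies when $r$ grows with $d$.

**Theorem 3.2 (Explicit bound).** For every $L$-smooth $f$, a randomized algorithm solves (1) with probability at least $2/3$ in time $d^{Cr^2\eta^{-14}}$, where $C$ is absolute.

A standard hidden-direction construction shows that the exponent $r^2$ is necessary.

**Proposition 3.3.** There is an absolute $\eta_0>0$ such that the following holds for $10\le r\le\sqrt d$. Any algorithm that solves (1) with $\eta=\eta_0$ and probability $2/3$ for all $L$-smooth $f$ makes at least $\frac23e^{r^2/128}-1$ evaluations in the worst case.

In this range, and up to a logarithm, smoothing therefore replaces $d$ by $(R/\sigma)^2$ in the exponent of global optimization.

**Remark 3.4.** The ball cannot be replaced by an arbitrary convex subset of it unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Let $A$ be the adjacency matrix of a graph of maximum degree $\Delta$. Then $f(x)=x^\top Ax/(2\Delta)$ is $1$-smooth and $f_\sigma=f$. Minimizing it over $[-1,1]^d$ to accuracy $\eta R^2=\eta d$ approximates bounded-degree MAX CUT. This is NP-hard for small $\eta$, by [23] and the PCP theorem.

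### 3.3 Updating the smoothing parameter

At a fixed radius, Theorem 3.1 upgrades stationarity to near-optimality on a whole ball.

**Corollary 3.5.** Let $f$ be $L$-smooth and bounded below, and let $R=r\sigma$. After solving at most $1+4(f_\sigma(x_0)-\inf f)/(\eta LR^2)$ problems (1) with parameters $(r,\eta/4)$, one obtains $x$ with
$$f_\sigma(x)\le\min_{|y-x|\le R}f_\sigma(y)+\eta LR^2 .$$

*Proof.* Solve (1) around the current point, and estimate the old and new values to accuracy $\eta LR^2/8$. Move if the estimated decrease is at least $\eta LR^2/2$, and stop otherwise. Each move lowers $f_\sigma$ by at least $\eta LR^2/4$. On stopping, the true decrease on offer is below $3\eta LR^2/4$, which gives the claim. ∎

By decreasing the radius we can reach the minimum of $f$. The hypothesis below concerns only near-minimal points. It requires no convexity, and it does not require minimizers to move continuously with $\sigma$.

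**Corollary 3.6.** Let $f$ be $L$-smooth and bounded below, $r\ge1$ and $\theta\in(0,1]$. Suppose that for each $\sigma\in(0,\sigma_0]$, every $x$ with
$$f_\sigma(x)\le\inf f_\sigma+\theta L\sigma^2 \tag{2}$$
lies within distance $r\sigma$ of a minimizer of $f_\sigma$. Suppose also that $x_0$ satisfies (2) at $\sigma_0$. Then a point with $f(x)\le\inf f+\varepsilon$ is obtained by solving $O\big(\frac d\theta\log(2+Ld\sigma_0^2/\varepsilon)\big)$ problems (1) with parameters $(r,\theta/(2r^2))$.

*Proof.* Put $\sigma_{k+1}^2=(1-\frac\theta{4d})\sigma_k^2$, and let $x_{k+1}$ solve (1) at radius $\sigma_k$ around $x_k$. If $x_k$ satisfies (2) at $\sigma_k$, the ball contains a global minimizer. Hence $x_{k+1}$ is $\theta L\sigma_k^2/2$-optimal for $f_{\sigma_k}$. Lemma 2.1(a) gives
$$f_{\sigma_{k+1}}(x_{k+1})-\inf f_{\sigma_{k+1}}\le\tfrac12\theta L\sigma_k^2+Ld(\sigma_k^2-\sigma_{k+1}^2)\le\theta L\sigma_{k+1}^2 .$$
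So (2) persists. The same lemma gives $f(x_k)-\inf f\le2Ld\sigma_k^2$. ∎

In both corollaries, allowing the $k$th step to fail with probability $1/(10k^2)$ gives overall success probability above $2/3$.

## 4 The fixed polynomial time algorithm

### 4.1 Listing the non-quadratic directions

We begin with a result about trilinear forms.

**Theorem 4.1.** For every $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$ and a randomized algorithm that, given a normalized form $T$ on $\mathbb R^d$, outputs a list of unit vectors in time $C_\epsilon\,\mathrm{poly}(d)$. With probability at least $1/2$, for all $x,y\in B$ with $|T(x,y)|\ge\epsilon$, some listed $a$ satisfies $|\langle a,x\rangle|\ge c_\epsilon$.

The proof maintains a family of subspaces and halves their dimension in each round. Halving alone would create $d^{C_\epsilon}$ subspaces. A semidefinite program prunes the family to at most $2d^4$ members after every round, and an expansion step restores the correlation lost in pruning.

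Applying the theorem to third derivatives at random points gives the version that we need.

**Corollary 4.2.** For each integer $k\ge1$ there is $c(k,r)>0$ such that the following holds. In time $C(k,r,p)\,\mathrm{poly}(d)$, one can compute a list $\mathcal A_k$ of unit vectors. With probability at least $1-p$, whenever $|x|\le k$, $w\in B$ and $|\langle w,D(x)w\rangle|\ge1/k$, some $a\in\mathcal A_k$ satisfies $|\langle a,w\rangle|\ge c(k,r)$.

### 4.2 Neighborhoods of a subspace

Each direction interacts appreciably with only boundedly many others.

**Lemma 4.3.** Fix an integer $K\geq 1$. In time $\mathrm{poly}(d,K,1/p)$, one can construct a rule, computable in the same time, that assigns to every subspace $F$ a chain $F=F^{[0]}\subset\dots\subset F^{[K]}$. With probability at least $1-p$, the following holds for all $F$ and $1\le k\le K$. We have $\dim F^{[k]}\le(1+4k)\dim F^{[k-1]}$, and
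$$\operatorname{dist}\big(\nabla^2g(x)u,\;F^{[k]}\big)\le e^{r^2|x|^2}\sqrt{2/k}\;|u|\qquad(x\in\mathbb R^d,\ u\in F^{[k-1]}). \tag{3}$$

### 4.3 Reduction to a subspace of bounded dimension

A minimizer may use several blocks at once, and trying all combinations would raise the power of $d$. Instead, Algorithm 1 sorts single-block candidates by norm and value. It keeps a few nearly orthogonal representatives of each class.

> **Algorithm 1** (with integer parameter $K$)
>
> 1. Estimate $\nabla g(0)$ and $\nabla^2g(0)$ to accuracy $1/K$ by $\hat b$ and $\hat H$. Let $e_1,e_2,\dots$ be orthonormal eigenvectors of $\hat H$, in increasing order of eigenvalue.
> 2. Compute $\mathcal A_1,\dots,\mathcal A_K$ and the rule of Lemma 4.3.
> 3. For $k\le K$, let $\mathcal Y_k$ be the union of $1/k$-nets of $B\cap(\mathbb Ra)^{[k]}$ over $a\in\mathcal A_1\cup\dots\cup\mathcal A_k$. For each $y\in\mathcal Y_k$, estimate $g(y)-g(0)$ to accuracy $1/K$ by $\hat g(y)$.
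> 4. For $k\le K$ and $\kappa,\nu\in\frac1k\mathbb Z\cap[-k,k]$, form the class
> $$\{y\in\mathcal Y_k:\ |y|^2\le\kappa,\ \hat g(y)\le\nu\}.$$
> If it is nonempty, choose $z_1,\dots,z_K$ in it successively, with $z_n$ minimizing $\max_{j<n}|\langle z,z_j\rangle|$ over the class. Otherwise set all $z_n=0$.
> 5. Call $\hat b$, the $e_n$ with $n\le\min(K,d)$, and all the $z_n$ *anchors*. Output $W=\sum_v(\mathbb Rv)^{[K]}$, summed over the anchors $v$.

A run is *correct* if all estimates have the stated accuracy and the conclusions of Corollary 4.2 and Lemma 4.3 hold. In a correct run, $\dim W$ is bounded in terms of $K$ alone.

**Proposition 4.4.** Fix $r\ge1$ and $\eta\in(0,1)$. There is $K_0(r,\eta)$ such that every correct run with $K\ge K_0$, in every dimension and for every $1$-smooth $f$, satisfies $\min_{W\cap B}g\le\min_Bg+\eta$.

*Proof of Theorem 3.1.* Run Algorithm 1 with $K=K_0(r,\eta/4)$. Choose the failure probabilities so that the run is correct with probability $0.9$, and abort if a dimension bound fails. This takes time $C(r,\eta)\,\mathrm{poly}(d)$.

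If $|\hat b|\ge2/\eta$, use Lemma 2.4. Otherwise $g$ is $(2/\eta+2)$-Lipschitz on $B$. A net of $W\cap B$ whose size depends only on $r$ and $\eta$ then contains an $\eta/2$-minimizer. Estimate $g$ on this net to accuracy $\eta/4$, with total failure probability $0.1$, and return the best point. ∎

## 5 Conclusions

On a ball whose radius is a fixed multiple of $\sigma$, and at fixed relative accuracy, Gaussian smoothing reduces the cost of global minimization from exponential in $d$ to a fixed polynomial. This holds for every $L$-smooth function. The mechanism is an approximate separation of variables, which is present even when the smoothed function is far from convex.

Three questions remain open:

- finding an explicit bound on $C(r,\eta)$;
- deciding whether time $e^{C_\eta r^2}\mathrm{poly}(d)$ is achievable;
- deciding whether a simple stochastic variant of GSmoothGD has a similar guarantee.

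## Appendix A. Proofs of background results

### Proof of Lemma 2.1

Part (a) is proved in [1, Section 2] and [3], up to the scaling of the radius.

For (b), the function $\phi=\langle u,\nabla f\rangle$ is $|u|$-Lipschitz, and
$$\partial_i\partial_j\phi_\rho(x)=\rho^{-1}\mathbb E[\partial_i\phi(x+\rho z)\,z_j].$$
The $z_j$ are orthonormal in $L^2$. Bessel's inequality, summed over $i$, gives
$$\|\nabla^2\phi_\rho(x)\|_F^2\le\rho^{-2}\,\mathbb E|\nabla\phi(x+\rho z)|^2\le|u|^2/\rho^2 .$$
Finally, $\nabla^2\phi_\rho(x)$ is the contraction of $\nabla^3f_\rho(x)$ with $u$. ∎

### Proof of Lemma 2.2

Forward differences with step $d^{-1/2}$ give a vector $a$ with $|a-\nabla f(x)|\le1$. Put $\phi(y)=f(y)-f(x)-\langle a,y-x\rangle$. Smoothing fixes the known affine function $f-\phi$, so it suffices to treat $\phi$.

We have $|\phi(x+\rho z)|\le|z|^2+|z|$ and
$$\nabla^j\phi_\rho(x)=\rho^{-j}\,\mathbb E[\phi(x+\rho z)\,\mathrm{He}_j(z)],$$
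where $\mathrm{He}_j$ is the Hermite tensor. Each entry of this estimator has variance $O(d^2\rho^{-2j})$. Estimate each entry by a median of means, and symmetrize. ∎

### Proof of Lemma 2.3

The likelihood ratio of $\mathcal N(y,\rho^2I)$ with respect to $\mathcal N(0,\rho^2I)$ has second moment $e^{|y|^2/\rho^2}$. By Jensen's inequality and independence, $d\mathbb Q/d\mathbb P$ has second moment at most $e^{ma^2/\rho^2}$. Now apply Cauchy–Schwarz. ∎

### Proof of Lemma 2.4

The function $g-\langle\hat b,\cdot\rangle$ is $2$-Lipschitz on $B$. Let $x=-\hat b/|\hat b|$, $y\in B$ and $s=|y-x|$. Then $\langle\hat b,y-x\rangle=|\hat b|(1-\langle x,y\rangle)\ge|\hat b|s^2/2$. Hence $g(y)-g(x)\ge|\hat b|s^2/2-2s\ge-2/|\hat b|$. ∎

### Proof of Lemma 2.5

The Hessians are self-adjoint, so they commute with the projection onto any reducing subspace. For all $y,w$,
$$g(y+w)-g(y)-g(w)=\int_0^1\!\!\int_0^1\langle w,\nabla^2g(sy+tw)\,y\rangle\,ds\,dt. \tag{4}$$
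This gives the first claim of (a). Differentiating that claim twice, with $P'=I-P$, gives
$$\nabla^2g(x)=P\nabla^2g(Px)P+P'\nabla^2g(P'x)P'.$$
Comparing this identity at $x$, $Px$ and $0$ gives $D(Px)=D(x)P$.

For (b), let $\mathcal H_1$ be the smallest reducing subspace containing the ranges of all $D(x)$. Every $D(x)$ vanishes on $\mathcal H_1^\perp$.

Let $P,Q$ be reducing projections. By (a), $D(x)PQ=D(QPx)$ is self-adjoint, so $(PQ-QP)D(x)=0$. The kernel of $PQ-QP$ is reducing, and therefore contains $\mathcal H_1$. Thus all reducing projections commute on $\mathcal H_1$.

Call a nonzero reducing subspace of $\mathcal H_1$ a block if it is contained in or orthogonal to each reducing subspace. Distinct blocks are orthogonal.

Let $\mathcal K\subset\mathcal H_1$ be nonzero and reducing. Some $D(x)$ is nonzero on $\mathcal K$, since otherwise $\mathcal H_1\subset\mathcal K^\perp$. By compactness, there is $\lambda\ne0$ for which $V=\mathcal K\cap\ker(D(x)-\lambda)$ is nonzero and finite-dimensional. The reducing projections preserve $V$ and commute on it, so they have a common eigenvector $v\in V$. The reducing subspace generated by $v$ is then a block inside $\mathcal K$.

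The orthogonal complement in $\mathcal H_1$ of the sum of all blocks is reducing and contains no block. Hence it is zero. ∎

## Appendix B. Proofs of main results

### Proof of Theorem 4.1

We use three operations on subspaces.

**Expansion.** For a subspace $E$ and $\gamma>0$, let $Q_E=\sum_eT(e)^2$, summed over an orthonormal basis of $E$. Let $E^\gamma$ be the span of the eigenvectors of $Q_E$ with eigenvalue above $\gamma^2$. Since $\operatorname{tr}Q_E\le\dim E$, we have $\dim E^\gamma\le\gamma^{-2}\dim E$.

For $u\in E\cap B$, Cauchy–Schwarz gives $|T(u,y)|^2\le\langle y,Q_Ey\rangle$. Therefore
$$\|(I-P_{E^\gamma})T(u)\|=\|T(u)(I-P_{E^\gamma})\|\le\gamma. \tag{5}$$
Split $x$ and $y$ along $E^\gamma$ in $T(u,x,y)$, and maximize over $u$. This gives
$$|P_ET(x,y)|\le|P_{E^\gamma}x|\,|P_{E^\gamma}y|+2\gamma\qquad(x,y\in B). \tag{6}$$

**Lemma B.1 (Shrinking).** Let $\delta\in(0,1)$, $t\ge8/\delta$ and $\dim E\le n$. One can sample at most $C(\delta,t)(d+\log\frac1p)$ subspaces $E'\subset E$, each of dimension at most $128\delta^{-2}(1+n/t^2)$, with the following property. With probability at least $1-p$, for all $x,y\in B$ some $E'$ satisfies
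$$|P_{E'}T(x,y)|\ge|P_ET(x,y)|-\delta .$$

*Proof.* Draw $z\sim\mathcal N(0,I)$ and put $X=P_ET(z)/t$. Let $E'$ be spanned by the left singular vectors of $X$ with singular value above $\delta/4$. Discard $E'$ if its dimension exceeds the stated bound.

Fix $x,y\in B$. Suppose first that $z=tx+z'$ with $z'$ standard Gaussian. We have
$$\mathbb E|T(z',y)|^2=\|T(y)\|_F^2\le1,\qquad \mathbb E\|P_ET(z')\|_F^2=\operatorname{tr}Q_E\le n.$$
By Markov's inequality, with probability at least $1/2$ both $|T(z',y)|\le2$ and $\|P_ET(z')\|_F\le2\sqrt n$.

In that case $\|X\|_F\le1+2\sqrt n/t$, so $E'$ is not discarded. Also $|Xy-P_ET(x,y)|\le2/t\le\delta/4$ and $\operatorname{dist}(Xy,E')\le\delta/4$. So the required inequality holds with $\delta/2$ in place of $\delta$.

By Lemma 2.3, for centered $z$ this happens with probability at least $e^{-t^2}/4$. Repeat independently, and take a union bound over pairs from a $\delta/8$-net of $B$, which has at most $(24/\delta)^d$ points. Moving $x,y$ to the net changes $T(x,y)$ by at most $\delta/4$, which completes the proof. ∎

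**Lemma B.2 (Pruning).** Let $a\in(0,1)$ and $\gamma=a^4/36$. Given subspaces $E_1,\dots,E_N$, one can compute in time $C(a)\,\mathrm{poly}(N,d)$ an index set $J$ with $|J|\le2d^4$ and the following property. If $x,y\in B$ and $|P_{E_k}T(x,y)|\ge a$ for some $k$, then
$$|P_{(E_j^\gamma)^\gamma}\,x|\ge a^4/12\quad\text{for some }j\in J.$$

*Proof.* Put $s=a^2/2$ and $P_k=P_{E_k^\gamma}$. View the slices of $T$ along the standard basis as vectors $t_1,\dots,t_d\in\mathbb R^d\otimes\mathbb R^d$, and let $G=\sum_it_it_i^\top$. Since $T$ is symmetric and normalized,
$$0\preceq G\preceq I,\qquad \langle x\otimes z,G(x\otimes z)\rangle=|T(x,z)|^2,\qquad \operatorname{tr}\big(G(\rho\otimes I)\big)\le\operatorname{tr}\rho\ \ \text{for }\rho\succeq0.$$

Consider the following game.

- The maximizer chooses matrices $M_k\succeq0$ with $\sum_kM_k\preceq I$.
- The minimizer chooses $\rho_k\succeq0$ and $0\preceq\omega_k\preceq\rho_k\otimes P_k$ with $\sum_k\operatorname{tr}\rho_k\le1$.

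With $\omega=\sum_k\omega_k$ and $A=\sum_kM_k\otimes P_k$, the payoff is
$$\Phi=\operatorname{tr}(\omega A)-2s^2\operatorname{tr}(\omega G).$$

We claim that the value of the game is at least $-s^4$. Fix the minimizer's choice. Put $\rho=\sum_k\rho_k$, $S=\rho\otimes I$ and $M_k=\rho^{-1/2}\rho_k\rho^{-1/2}$, with inverses taken on the range. Then $\omega\preceq S$ and $S^{-1/2}\omega S^{-1/2}\preceq A$. Moreover,
$$\|S^{1/4}GS^{1/4}\|_F^2=\operatorname{tr}\big((GS^{1/2})^2\big)\le\operatorname{tr}(G^2S)\le\operatorname{tr}(GS)\le1 .$$
Cauchy–Schwarz now gives
$$\big(\operatorname{tr}(\omega G)\big)^2\le\|S^{-1/4}\omega S^{-1/4}\|_F^2=\operatorname{tr}\big(\omega S^{-1/2}\omega S^{-1/2}\big)\le\operatorname{tr}(\omega A).$$
Hence $\Phi\ge-s^4$. By the minimax theorem, a single choice of $(M_k)$ achieves this against every choice of the minimizer.

Both strategy sets are given by semidefinite constraints of polynomial size. Regarding $\omega_k$ as a matrix on $\mathbb R^d\otimes E_k^\gamma$, each set lies between explicit balls whose radii have ratio $\mathrm{poly}(N,d)$. So the ellipsoid method [24] finds, in the stated time, a choice $(M_k)$ that guarantees $\Phi\ge-\frac32s^4$.

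The pairs $(M_k,M_k\otimes P_k)$ lie in a space of dimension at most $2d^4$. By Carathéodory elimination, we can multiply the $M_k$ by nonnegative weights so that at most $2d^4$ remain nonzero, while $\sum_kM_k$ and $A$ are unchanged. Let $J$ index the remaining ones.

Now let $x,y,k$ be as in the statement. Choose a unit vector $u\in E_k$ with $T(u,x,y)\ge a$. Put $v=T(u,x)$ and $z=P_kv$. Then $a\le|v|\le1$, and $|v-z|\le\gamma$ by (5). Consequently
$$|T(x,z)|\ge T(u,x,z)=|z|^2\ge a^2-\gamma^2\ge s.$$
Let the minimizer play $\rho_k=xx^\top$ and $\omega_k=xx^\top\otimes zz^\top$, with all other matrices zero. We obtain
$$\sum_{j\in J}\langle x,M_jx\rangle\,|P_jz|^2\ge s^4/2 .$$
The coefficients sum to at most one, so $|P_jz|\ge s^2/\sqrt2\ge a^4/6$ for some $j\in J$. Thus $|P_jT(x,u)|\ge a^4/6-\gamma$. Applying (6) to $E_j^\gamma$ gives $|P_{(E_j^\gamma)^\gamma}x|\ge a^4/6-3\gamma=a^4/12$. ∎

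**The rounds.** Put $a=\epsilon^2/8$, $c_0=a^4/12$ and $c_{i+1}=\sqrt{\epsilon c_i/2}$. The $c_i$ increase to $\epsilon/2$, so we can fix $\ell$ with $c_\ell\ge\epsilon/4$. One round transforms a family of subspaces as follows.

1. Apply Lemma B.1 with $\delta=a$ to every member.
2. Apply Lemma B.2 to all the resulting subspaces, and keep $(E_j^\gamma)^\gamma$ for $j\in J$.
3. Expand every member $\ell$ times, with parameter $\epsilon c_0/4$.

Afterwards there are at most $2d^4$ members. If the dimensions were at most $n$, they are now at most $C_1(1+n/t^2)$, where $C_1$ depends on $\epsilon$ but not on $t$. Choose $t\ge8/a$ with $t^2\ge2C_1$, so that this bound is at most $C_1+n/2$.

Put $m_0=\lceil\log_2d\rceil$ and $i_0=(2\ell+4)(m_0+1)$. Start from $\{\mathbb R^d\}$ and run $i_0$ rounds, using $p=1/(4d^4i_0)$ in Lemma B.1. This takes time $C_\epsilon\,\mathrm{poly}(d)$. From round $m_0$ on, all dimensions are at most $2C_1+1$. With probability at least $1/2$ all shrinking steps succeed, and we assume this from now on.

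**Tracking a direction.** Let $x,y\in B$ with $|T(x,y)|\ge\epsilon$. Define
$$u_1=x,\quad u_2=y,\quad\lambda_i=|T(u_i,u_{i+1})|,\quad u_{i+2}=T(u_i,u_{i+1})/\lambda_i .$$
By symmetry, $\lambda_{i+1}\ge T(u_{i+1},u_{i+2},u_i)=\lambda_i$. So all $\lambda_i\ge\epsilon$.

Say that a family *sees $i$ at level $c$* if $|P_Eu_i|\ge c$ for some member $E$. If $i\ge3$, this implies $|P_ET(u_{i-2},u_{i-1})|\ge\epsilon c$. For $\gamma\le\epsilon c/4$, (6) then gives
$$|P_{E^\gamma}u_{i-2}|\,|P_{E^\gamma}u_{i-1}|\ge\epsilon c/2. \tag{7}$$
So after expansion, one of $i-1$ and $i-2$ is seen at level $\sqrt{\epsilon c/2}$, and both are seen at level $\epsilon c/2$.

Suppose that a family sees $i\ge2\ell+4$ at level $\epsilon/4$. After step 1, some member has $|P_ET(u_{i-2},u_{i-1})|\ge a$. After step 2, the family sees $i-1$ at level $c_0$. After step 3, it sees an index in $[i-2\ell-1,\,i-1]$ at level $\epsilon/4$ again.

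The initial family sees $i_0$ at level $1$. Hence, after some round $m$ with $m_0\le m\le i_0$, the family sees an index in $[3,2\ell+3]$ at level $\epsilon/4$. Put $c'=(\epsilon/2)^{2\ell+1}\epsilon/4$. By (7), at most $2\ell+1$ further expansions with parameter $\epsilon c'/4$ give a subspace that sees the index $1$ at level $c'$. Its dimension is bounded in terms of $\epsilon$, so some vector in any orthonormal basis of it has correlation at least $c_\epsilon$ with $x$.

The algorithm outputs orthonormal bases of all members from rounds $m_0,\dots,i_0$, and of their first $2\ell+1$ such expansions. ∎

### Proof of Corollary 4.2

Put $\epsilon=\tau/(4k^2)$ and $T_\xi=\tau\nabla^3f_\tau(\xi)$, which is normalized. By Lemma 2.1, there is a net of $kB\times B$ of size $e^{C(k,r)d}$ with the following property. Each pair $(x,w)$ in the statement has a net point $(x',w')$ with
$$|w-w'|\le\epsilon/4,\qquad|\langle w',D(x')w'\rangle|\ge1/(2k).$$

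Fix such a net point. By the mean value theorem, some $y\in kB$ satisfies $|\nabla^3g(y)(x'/k,w',w')|\ge1/(2k^2)$. For $\xi\sim\mathcal N(y,\tau^2I)$, the variable $T_\xi(x'/k,w',w')$ lies in $[-1,1]$, and its mean has absolute value at least $2\epsilon$. So $|T_\xi(w',w')|\ge\epsilon$ with probability at least $\epsilon$. By Lemma 2.3, the probability is at least $\epsilon^2e^{-k^2/\tau^2}$ for $\xi\sim\mathcal N(0,\tau^2I)$.

Draw $C(k,r,p)\,d$ centered samples $\xi$. By a union bound over the net, with probability $1-p/2$ every $w$ in the statement has $|T_\xi(w,w)|\ge\epsilon/2$ for some sample.

Estimate each $T_\xi$ to Frobenius accuracy $\epsilon/4$ by $\hat T_\xi$. Then $\hat T_\xi/2$ is normalized. Apply Theorem 4.1 to it with threshold $\epsilon/8$, repeating enough times that these estimates and runs have total failure probability at most $p/2$. Let $\mathcal A_k$ be the union of the lists. ∎

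### Proof of Lemma 4.3

Draw $\xi_1,\dots,\xi_m\sim\mathcal N(0,\tau^2I)$ and compute symmetric estimates $S_i$ of $\nabla^2f_\tau(\xi_i)$. The tensor $\nabla^2f_\tau(\xi)^{\otimes2}$ has Frobenius norm at most $d$. By Chebyshev's inequality and Lemma 2.2, polynomial time suffices to ensure, with probability $1-p$, that all $\|S_i\|\le2$ and
$$\Big\|\tfrac1m\textstyle\sum_iS_i^{\otimes2}-\mathbb E\,\nabla^2f_\tau(\xi)^{\otimes2}\Big\|_F\le1/K .$$

Let $\Gamma=\frac1m\sum_iS_iP_{F^{[k-1]}}S_i$. Obtain $F^{[k]}$ by adjoining to $F^{[k-1]}$ the eigenvectors of $\Gamma$ with eigenvalue above $1/k$. The dimension bound follows from $\operatorname{tr}\Gamma\le4\dim F^{[k-1]}$.

For unit vectors $u\in F^{[k-1]}$ and $w\perp F^{[k]}$,
$$\mathbb E\langle w,\nabla^2f_\tau(\xi)u\rangle^2\le\langle w,\Gamma w\rangle+1/K\le2/k.$$
Now $\langle w,\nabla^2g(x)u\rangle$ is the expectation of $\langle w,\nabla^2f_\tau(\xi)u\rangle$ against a likelihood ratio with second moment $e^{2r^2|x|^2}$. Cauchy–Schwarz gives (3). ∎

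### Proof of Proposition 4.4

Suppose that the conclusion fails for infinitely many $K$. For each of them, take a function $g_K$ on $\mathbb R^{d_K}$, shifted so that $g_K(0)=0$, and a correct run whose output $W_K$ fails. Then $d_K>K$, since otherwise $W_K$ is the whole space. Also $|\hat b_K|\le2/\eta$ by Lemma 2.4.

**Step 1: the limit.** Fix a nonprincipal ultrafilter on these $K$, and take all limits in $K$ along it. "Most $K$" means all $K$ in a set of the ultrafilter. Let $\mathcal H$ be the ultraproduct of the spaces $\mathbb R^{d_K}$. It is the Hilbert space of bounded sequences $x=(x_K)$, with inner product $\lim\langle x_K,y_K\rangle$, modulo sequences of norm zero.

Define $g(x)=\lim g_K(x_K)$. The Taylor estimates given by Lemma 2.1 are uniform in $K$. So $g$ is well defined and $C^2$, and its gradient and Hessian are the ultraproducts of those of $g_K$. It is $\Lambda$-Lipschitz on $2B$, where $\Lambda=2/\eta+2$. Testing on finite orthonormal families shows that $D(x)$ has Hilbert–Schmidt norm at most $r|x|$. Hence Lemma 2.5 applies.

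For a bounded sequence $v=(v_K)$, let $v^{[k]}$ be the ultraproduct of the subspaces $(\mathbb Rv_K)^{[k]}$. It is finite-dimensional. Let $v^{[\infty]}$ be the closure of $\bigcup_kv^{[k]}$. By (3), this is a reducing subspace containing $v$.

For fixed $y$ and $x$ in a bounded set, (3) also shows that the vectors $\nabla^2g(x)y$ are uniformly approximated by the spaces $y^{[k]}$. They therefore form a precompact set. By (4),
$$g(y+v_n)-g(y)-g(v_n)\to0\qquad\text{whenever }v_n\rightharpoonup0. \tag{8}$$

**Step 2: the subspace found by the algorithm.** Each anchor has a label independent of $K$: it is $\hat b$, or $e_n$, or the vector $z_n$ of a class $(k,\kappa,\nu)$. Each label defines a sequence for all large $K$. Let $\mathcal S$ be the closed span of the spaces $v^{[\infty]}$ over these sequences. It is reducing.

Any finite sum of vectors from the corresponding spaces $v^{[k]}$ is represented by vectors of $W_K$. Let $x^*$ be the class of a sequence of minimizers of $g_K$ on $B$. The assumed failure and the continuity of $g$ give
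$$g\ge g(x^*)+\eta\quad\text{on }\mathcal S\cap B. \tag{9}$$

**Step 3: splitting the minimizer.** Write $x^*=y+w$ with $y\in\mathcal S$ and $w\perp\mathcal S$. Fix $\beta>0$. Let $w_1,\dots,w_q$ be those projections of $w$ onto blocks that have norm above $\beta$, and put $w_0=w-\sum_{i\ge1}w_i$. These blocks are not contained in $\mathcal S$, so they are orthogonal to it. Thus every $w_i$ is orthogonal to $\mathcal S$, and by Lemma 2.5(a),
$$g(x^*)=g(y)+\sum_{i=0}^qg(w_i),\qquad|x^*|^2=|y|^2+\sum_{i=0}^q|w_i|^2. \tag{10}$$

Let $\mu_n$ be the limit of the $n$th smallest eigenvalue of $\hat H_K$, and let $\mu=\sup_n\mu_n$. The vector $w_0$ is orthogonal to $\nabla g(0)$ and to every $e_n$. In particular, $\langle w_0,\nabla^2g(0)w_0\rangle\ge\mu|w_0|^2$.

All block projections of $w_0$ have norm at most $\beta$. So Lemma 2.5 gives $\|D(sw_0)\|\le rs\beta$ for $s\in[0,1]$. By Taylor's formula,
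$$g(w_0)\ge\tfrac12\mu|w_0|^2-r\beta/6. \tag{11}$$

**Step 4: copying the pieces into $\mathcal S$.** Call a pair of real numbers $(m,h)$ *attainable* if, for every $\delta>0$, there is a weakly null sequence $v_n\in\mathcal S$ with
$$\limsup|v_n|^2\le m+\delta,\qquad\limsup g(v_n)\le h+\delta .$$
For $t\ge0$, the sequence $te_n$ and Taylor's formula show that $(t^2,\frac12\mu t^2+\frac r6t^3)$ is attainable.

We claim that $(|w_i|^2,g(w_i))$ is attainable for each $i\ge1$. The block of $w_i$ contains a unit vector $u$ with $\langle u,D(x)u\rangle\ne0$ for some $x$. Choose $k_0$ with $|x|<k_0$ and $|\langle u,D(x)u\rangle|>1/k_0$. By Corollary 4.2, there is a sequence $a=(a_K)$, with $a_K\in\mathcal A_{k_0}$ for most $K$, such that $\langle a,u\rangle\ne0$. The reducing subspace $a^{[\infty]}$ is not orthogonal to the block, so it contains the block.

Hence, for any $\delta\in(0,1)$ and any sufficiently large $k$, there is $y'=(y'_K)$ with $y'_K\in\mathcal Y_k$ for most $K$ and $|y'-w_i|\le\delta$. Take $k\ge\max(1/\delta,\Lambda+2)$, and choose grid values with
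$$|y'|^2<\kappa\le|y'|^2+1/k,\qquad g(y')<\nu\le g(y')+1/k.$$
For most $K$, the vector $y'_K$ belongs to the class $(k,\kappa,\nu)$.

The anchors $z_j$ of this class lie in $\mathcal S$, so they are orthogonal to $w_i$. Thus $|\langle y',z_j\rangle|\le\delta$ for all $j$. The greedy rule then gives $|\langle z_n,z_j\rangle|\le\delta$ for all $j<n$.

A subsequence of $(z_n)$ converges weakly to some $z\in\mathcal S$, and the last bound gives $|z|^2\le\delta$. Along this subsequence, $v_n=z_n-z$ is weakly null and
$$\limsup|v_n|^2\le\kappa\le|w_i|^2+3\delta,\qquad g(v_n)\le\nu+\Lambda\sqrt\delta\le g(w_i)+(2\Lambda+1)\sqrt\delta .$$
Since $\delta$ is arbitrary, the claim follows.

**Step 5: conclusion.** Let $(m,h)$ be attainable. By (8), any point of $\mathcal S$ can be moved within $\mathcal S$ so that its squared norm changes by at most $m$ and its value changes by at most $h$, up to arbitrarily small errors. Both bounds are upper bounds on the signed change.

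Start from $y$. Apply this once for each of $w_1,\dots,w_q$, and then $N$ times with the pair $(t^2,\frac12\mu t^2+\frac r6t^3)$, where $t=|w_0|/\sqrt N$. By (10) and (11), for any $\delta\in(0,1)$ we obtain $\tilde x\in\mathcal S$ with
$$|\tilde x|^2\le1+\delta,\qquad g(\tilde x)\le g(x^*)+\frac{r\beta}6+\frac r{6\sqrt N}+\delta .$$
Rescaling $\tilde x$ into $B$ costs at most $\Lambda\delta$. For small $\beta,\delta$ and large $N$, this contradicts (9). ∎

### Proof of Theorem 3.2

Let $b=\nabla g(0)$ and $H=\nabla^2g(0)$. For $x\in B$, put
$$A(x)=\int_0^1D(sx)\,ds,\qquad v(x)=A(x)x=\nabla g(x)-b-Hx .$$
Lemma 2.1 gives $\|A(x)\|_F\le r$ and $|v(x)|\le2$.

**Lemma B.3.** Let $\delta\in(0,1)$. In time $\mathrm{poly}(d,r,1/\delta)$, one can sample a vector $w$ such that, for every $x\in B$,
$$\mathbb P(|w-v(x)|\le\delta)\ge p:=d^{-Cr^2/\delta^3}.$$
Consequently, $v(B)$ is covered by at most $1/p$ balls of radius $2\delta$.

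*Proof.* Put $\alpha=\delta/8$, $m=\lceil32\alpha^{-2}\ln(4d)\rceil$ and $k=\min(d,\lceil r^2/\alpha^2\rceil)$. Draw $\xi_i\sim\mathcal N(0,\tau^2I)$ and let
$$S=\tfrac1m\textstyle\sum_{i=1}^m\nabla^2f_\tau(\xi_i)-H.$$

Suppose instead that each $\xi_i$ has the law $\int_0^1\mathcal N(sx,\tau^2I)\,ds$. Then $S$ has mean $A(x)$. The matrix Hoeffding inequality [25, Theorem 1.3] states that an average of $m$ independent centered symmetric $d\times d$ matrices of norm at most $2$ has norm above $\alpha$ with probability at most $2de^{-m\alpha^2/32}$. This is at most $1/2$. By Lemma 2.3, for the centered samples we have $\|S-A(x)\|\le\alpha$ with probability at least $e^{-2mr^2}/4$.

Compute a symmetric $\hat S$ that is within $\alpha$ of $S$ with probability at least $1/2$. Let $E$ be spanned by $k$ eigenvectors of $\hat S$ with the largest absolute eigenvalues. All singular values of $A(x)$ after the $k$th are at most $\alpha$. So on these events $\|P_{E^\perp}\hat S\|\le3\alpha$, and $\operatorname{dist}(v(x),E)\le5\alpha$.

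Draw $w$ uniformly from $E\cap3B$. With probability $\alpha^k$ it is within $3\alpha$ of $P_Ev(x)$, and then $|w-v(x)|\le\delta$. Finally, $e^{-2mr^2}\alpha^k/8\ge p$ for a suitable absolute $C$.

For the covering, take a maximal subset of $v(B)$ with pairwise distances above $2\delta$. The $\delta$-balls around its points are disjoint and each has probability at least $p$. ∎

We now describe one trial. Put $\beta=\eta/15$ and $\delta=\beta^4/24$. Compute estimates $\hat b,\hat H$ that are within $\delta$ of $b,H$ with probability at least $1/2$, and assume that they are. If $|\hat b|\ge1/\beta$, use Lemma 2.4. Otherwise $g$ is $3/\beta$-Lipschitz on $B$.

**Perturbation.** Round the eigenvalues of $\hat H$ to the nearest multiples of $\beta$. This gives $\tilde H=\sum_{j\le J}\mu_jP_j$, with $J\le5/\beta$ eigenspaces $V_j$. Draw $\zeta=\sum_j\zeta_j$, with $\zeta_j$ uniform in $V_j\cap\beta^2B$. Then $|\zeta|\le\beta$. Let $y$ minimize
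$$\tilde g(x)=g(x)+\langle\zeta,x\rangle+\tfrac12\langle x,(\tilde H-\hat H)x\rangle$$
over $B$. Since $|\tilde g-g|\le2\beta$ on $B$, we have $g(y)\le\min_Bg+4\beta$.

Put $a=\nabla\tilde g(y)-\tilde Hy$, so that $|a-(\hat b+\zeta+v(y))|\le2\delta$. The optimality condition $\nabla\tilde g(y)=-\lambda y$ gives
$$P_ja=-(\mu_j+\lambda)P_jy. \tag{12}$$

Call $V_j$ *large* if $\dim V_j>n:=\log_2(2J/p)$. Suppose that $|P_j(\hat b+\zeta+v(x))|\le\beta^2/4$ for some $x\in B$. By Lemma B.3, $\zeta_j$ then lies in one of at most $1/p$ fixed balls of radius $\beta^2/2$. For a large $V_j$, this has probability at most $2^{-n}/p=1/(2J)$.

So with probability at least $1/2$, we have $|P_ja|\ge\beta^2/8$ for all large $V_j$. By (12), for these $j$ we then have $P_jy=s_jP_ja$ with $|s_j|\le8/\beta^2$.

**Guessing $y$.** Draw $w$ from Lemma B.3, independently of the above. With probability at least $p$, the vector $\hat a=\hat b+\zeta+w$ is within $3\delta$ of $a$.

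Let $F$ be spanned by the eigenspaces that are not large, together with the vectors $P_j\hat a$ for the large ones. Then $\dim F\le Jn$ and $\operatorname{dist}(y,F)\le24\delta/\beta^2=\beta^2$.

Output $x$ drawn uniformly from $F\cap B$. With probability at least $\beta^{2Jn}$, it is within $\beta^2$ of $(1-\beta^2)P_Fy$. In that case $|x-y|\le3\beta^2$, and $g(x)\le\min_Bg+13\beta$.

A trial therefore succeeds with probability at least $p\,\beta^{2Jn}/4\ge d^{-C'r^2\eta^{-14}}$. Run $3\lceil d^{C'r^2\eta^{-14}}\rceil$ trials. Estimate $g$ at their outputs to accuracy $\beta$, with total failure probability $0.1$, and return the best one. ∎

### Proof of Proposition 3.3

By scaling, take $\sigma=1$, $R=r$ and $x_0=0$. Fix smooth functions $\psi,\chi$ with values in $[0,1]$ such that:

- $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[\frac34,\infty)$;
- $\chi=1$ on $[0,3]$ and $\chi=0$ on $[4,\infty)$.

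For a unit vector $\theta$, let
$$f^\theta(y)=-\psi(\langle\theta,y\rangle/r)\,\chi(|y|/\sqrt d).$$
Since $r\le\sqrt d$, this function is $L$-smooth with $L=C_0/r^2$ for an absolute $C_0\ge1$. Thus $LR^2=C_0$. Other values of $L$ follow by multiplying $f^\theta$ by a constant.

We have $\mathbb P(|z|>2\sqrt d)\le1/4$ and $\mathbb P(z_1>r/4)\le e^{-r^2/32}\le0.05$. Hence $f^\theta_1(r\theta)\le-0.7$, while $f_1^\theta(x)\ge-0.05$ whenever $\langle\theta,x\rangle\le r/4$. With $\eta_0=1/(2C_0)$, every solution of (1) therefore has $\langle\theta,x\rangle>r/4$.

Fix the algorithm's randomness and run it on the zero function. Let it make at most $Q$ queries. For uniform $\theta$ and a unit vector $u$, we use the cap bound $\mathbb P(\langle\theta,u\rangle\ge s)\le e^{-ds^2/2}$ [26].

A query $y$ has $f^\theta(y)\ne0$ only if $|y|\le4\sqrt d$ and $\langle\theta,y\rangle>r/2$. This has probability at most $e^{-r^2/128}$. If no query has a nonzero value, the algorithm behaves on $f^\theta$ exactly as on the zero function. That run's output solves (1) with probability at most $e^{-d/32}\le e^{-r^2/128}$. Hence $(Q+1)e^{-r^2/128}\ge2/3$. ∎
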